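\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Min}{\operatorname{Min}}

\title{\bf Robust Approximation for Unrelated Parallel Machine Scheduling with Interval Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-max regret is a standard criterion for scheduling when processing times are known only to lie in intervals. For the makespan on unrelated machines, the available methods are exact algorithms for small instances and heuristics with no guarantee relative to the minimum regret. This paper gives a polynomial-time algorithm for the problem without setup times. Its makespan in every scenario is at most $4$ times the optimum of that scenario plus $9$ times the minimum regret. We prove that the factor $4$ cannot be reduced below $9/4$ unless $\mathrm{NP}=\mathrm{RP}$, even if one schedule is optimal in all scenarios. These two numbers are the squares of the classical bounds $2$ and $3/2$, and they show that the robust problem is strictly harder to approximate than the deterministic one. For metric sequence-dependent setup times, we compute a single scenario under which any approximate schedule is robust, with a constant-factor loss. This yields a factor $O(\log n)$, which is of optimal order. For arbitrary setup times, polynomially many mixed-integer programs approximate the minimum regret within a factor $2$.
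\end{abstract}

\section{INTRODUCTION}

A production planner often has to dispatch jobs before their durations are known. Gao, Wang and Shi \cite{GWS} describe such a situation in an equipment factory. Labor groups with different skills act as unrelated parallel machines, changeovers depend on the job sequence, and each processing time is given as an interval. They ask for the schedule of minimum regret, that is, the one whose makespan exceeds the optimum in hindsight by the least amount in the worst case.

Their analysis reduces the evaluation of one schedule to $m$ deterministic problems. These problems are NP-hard, so their algorithm combines a local search over schedules with a heuristic for the evaluation. This leaves a basic question open. Can a provably good robust schedule be found when the deterministic problem can only be solved approximately, and how much accuracy does the uncertainty cost?

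The regret alone cannot be approximated in polynomial time unless $\mathrm P=\mathrm{NP}$, because intervals of length zero would require an exactly optimal schedule. We therefore use the criterion of Ganesh, Maggs and Panigrahi \cite{GMP}. A schedule is \emph{$(\alpha,\beta)$-robust} if, in every scenario, its makespan is at most $\alpha$ times the optimum of that scenario plus $\beta$ times the minimum regret. The reference point is the result of Lenstra, Shmoys and Tardos \cite{LST}: without uncertainty or setups, the factor $2$ is achievable and any factor below $3/2$ is NP-hard.

Our contributions are the following.
\begin{enumerate}
\item Without setup times, a $(4,9)$-robust schedule can be computed in polynomial time (Theorem \ref{thm:main}). To our knowledge, this is the first constant-factor guarantee for the problem. It holds for any number of machines and any interval widths.
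\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm is $(\alpha,\beta)$-robust for a constant $\alpha<9/4$, whatever $\beta$ is (Theorem \ref{thm:hard}). Thus the classical factor $2$ cannot be retained under interval uncertainty.
\item With metric setup times, one can compute in polynomial time a scenario under which every $\gamma$-approximate schedule is $(O(\gamma),O(\gamma))$-robust (Theorem \ref{thm:scenario}). As a consequence, the best achievable $\alpha$ is $\Theta(\log n)$ unless $\mathrm{NP}=\mathrm{RP}$ (Theorem \ref{thm:log}).
\item With arbitrary setup times, polynomially many mixed-integer programs give a schedule whose regret is at most twice the minimum (Theorem \ref{thm:two}). The mid-scenario solution, in contrast, has unbounded ratio.
\end{enumerate}

The algorithms rest on one observation. If a machine can run very late in a schedule of small regret, then most of the delay comes from jobs that every good schedule puts on that machine. We call these jobs its \emph{core}. Their delays also affect the optimum in hindsight, so they can be planned at their lower bounds, while all other jobs are planned at their upper bounds. The difficulty is to find the cores without being able to evaluate regret.

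Section \ref{sec:lit} discusses earlier work and Section \ref{sec:form} fixes the notation. Section \ref{sec:theory} derives the properties of min-max regret schedules. Section \ref{sec:cda} presents the constant-factor algorithm, Section \ref{sec:hard} proves the lower bound, and Section \ref{sec:csm} treats metric setup times. Section \ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

For linear objectives with interval costs, Kasperski and Zieli\'nski \cite{KZ} prove that an optimal solution of the mid-scenario has at most twice the minimum regret, and Conde \cite{Conde} extends this result. Recent inapproximability results appear in \cite{KZ26}. Gr\"une and Wulf \cite{GW} show that the regret versions of many NP-complete problems are $\Sigma_2^p$-complete.

Ganesh, Maggs and Panigrahi \cite{GMP} introduce $(\alpha,\beta)$-robustness and obtain constant factors for the traveling salesman and Steiner tree problems. They show that an approximate solution of the mid-scenario need not be robust, and they call for robust algorithms for other fundamental problems. Klasing, M\"omke and Naquin \cite{KMN} develop their approach into a framework and apply it to weighted $k$-set cover. These problems have linear objectives. The makespan is a maximum of sums, and its optimal value is not concave in the scenario.

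For the makespan regret, Xu et al.\ \cite{Xu} and J\'ozefczyk and Siepak \cite{JS} study identical machines with exact and heuristic methods. Gao, Wang and Shi \cite{GWS} treat unrelated machines with setups. They prove that extreme scenarios suffice for the evaluation. They also bound the regret of the mid-scenario solution in terms of the relative interval width and the mid-scenario makespan, but this bound does not compare it with the minimum regret. Constant factors are known for other robust criteria, such as the min-max makespan under budgeted uncertainty \cite{BJPR}. Tradeoffs between a predicted scenario and the min-max makespan are studied in \cite{ABGM}.

On the deterministic side, Shmoys and Tardos \cite{ST} extend the factor $2$ of \cite{LST} to assignments with costs. Jansen, Maack and M\"acker \cite{JMM} show that class setup times on unrelated machines make the best approximation ratio logarithmic. Further tools are credited where they are used.

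\section{Problem Formulation}\label{sec:form}

We use the model of \cite{GWS}. The jobs $N=\{1,\dots,n\}$ are processed on the machines $M=\{1,\dots,m\}$, where $m\ge2$. A scenario $s$ selects each processing time $p^s_{ij}$ from its own interval $[\underline p_{ij},\overline p_{ij}]$. A setup time $s_{ijk}$ is incurred when job $k$ follows job $j$ on machine $i$, and $j=0$ stands for the initial state. All input data are nonnegative integers. A schedule $\pi$ gives each machine $i$ a set $\pi_i$ of jobs and a sequence for them.

\medskip\noindent{\bf Notations}
\begin{description}
\item[$F_i(\pi,s)$] total processing and setup time of machine $i$; $F(\pi,s)=\max_iF_i(\pi,s)$;
\item[$F^s_*$] optimal makespan under $s$;
\item[$R_{\max}(\pi)$] maximum regret, $\max_s\,(F(\pi,s)-F_*^s)$;
\item[$\pi^*,R^*$] a fixed schedule minimizing $R_{\max}$, and its maximum regret;
\item[$\underline s,\ \overline s,\ s^{1/2}$] the scenarios of all lower bounds, all upper bounds and all midpoints;
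\item[$s^i(\pi)$] the extreme scenario with upper bounds on the pairs $(i,j)$, $j\in\pi_i$, and lower bounds elsewhere;
\item[$L$] optimal makespan under $\underline s$, so that $L\le F^s_*$ for all $s$;
\item[$\ell_i(\pi),\ u_i(\pi)$] lower load $F_i(\pi,\underline s)$ and upper load $F_i(\pi,\overline s)$;
\item[$h_i(\pi)$] $\ell_i(\pi)+u_i(\pi)$, which equals $2F_i(\pi,s^{1/2})$;
\item[$e_i(\pi)$] largest lower load on the other machines, $\max_{k\ne i}\ell_k(\pi)$;
\item[$d_{ij}$] interval width $\overline p_{ij}-\underline p_{ij}$; $d_i(A)=\sum_{j\in A}d_{ij}$;
\item[$Z$] one plus the sum of all input data, an upper bound on every makespan.
\end{description}

\begin{definition}[\cite{GMP}]
A schedule $\pi$ is $(\alpha,\beta)$-robust if $F(\pi,s)\le\alpha F^s_*+\beta R^*$ for every scenario $s$. An algorithm is $(\alpha,\beta)$-robust if its output always is.
\end{definition}

With unrestricted setups, deciding whether the makespan can be zero contains the Hamiltonian path problem. Polynomial-time guarantees therefore need some restriction on the setups. The reductions in Sections \ref{sec:theory} and \ref{sec:cda} need none.

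\section{Theoretical Analysis on Min-max Regret Schedules}\label{sec:theory}

The mid-scenario can fail badly, even if it is solved exactly. Take two machines, no setups and a large integer $T$. Job 1 has the intervals $[0,2T]$ and $[3T,3T]$ on the two machines, and job 2 has $[1,1]$ and $[T,T]$. Putting both jobs on machine 1 has regret at most $1$. The unique optimum under $s^{1/2}$ puts job 2 on machine 2. Its makespan under $\underline s$ is $T$, while $L=1$. It is therefore $(\alpha,\beta)$-robust only if $\alpha+\beta\ge T$.

To find a replacement, we compare schedules one machine at a time. Define
\[
\delta_i(\pi,\sigma)=\max_s\,\bigl(F_i(\pi,s)-F_i(\sigma,s)\bigr),\qquad
R_i(\pi)=\max_s\,\bigl(F_i(\pi,s)-F^s_*\bigr).
\]
Then $R_{\max}(\pi)=\max_iR_i(\pi)$, and $\delta_i$ satisfies the triangle inequality. The maximum defining $\delta_i$ is attained at $s^i(\pi)$, so
\begin{align}
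\delta_i(\pi,\sigma)&=u_i(\pi)-F_i(\sigma,s^i(\pi))=u_i(\pi)-\ell_i(\sigma)-d_i(\pi_i\cap\sigma_i),\label{eq:delta}\\
\delta_i(\pi,\sigma)-\delta_i(\sigma,\pi)&=h_i(\pi)-h_i(\sigma).\label{eq:mid}
\end{align}
Identity \eqref{eq:mid} is the one behind the midpoint theorem of \cite{KZ}. Part (a) of the next lemma is a form of the extreme scenario theorem of \cite{GWS}.

\begin{lemma}\label{lem:basic}
For every machine $i$ and all schedules $\pi,\sigma$:

(a) $R_i(\pi)=\max_\tau\min\{\delta_i(\pi,\tau),\,u_i(\pi)-e_i(\tau)\}$, where $\tau$ ranges over all schedules. In particular, $R^*$ is an integer.

(b) $\ell_i(\pi^*)\le L+R^*$.

(c) If $u_i(\pi^*)>e_i(\sigma)+R^*$, then $\delta_i(\pi^*,\sigma)\le R^*$. If in addition $h_i(\sigma)\le h_i(\pi^*)$, then $\delta_i(\sigma,\pi^*)\le R^*$.

(d) $u_i(\pi^*)\le R^*+\max\{e_i(\sigma),u_i(\sigma)\}$.
\end{lemma}

\begin{proof}
For any $\tau$ and $s$, the difference $F_i(\pi,s)-F(\tau,s)$ is at most both terms of the minimum in (a). It equals the minimum when $s=s^i(\pi)$. This proves (a). Part (b) is the regret bound under $\underline s$. Applying (a) to $\pi^*$ gives
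\[
\min\{\delta_i(\pi^*,\sigma),\,u_i(\pi^*)-e_i(\sigma)\}\le R^*.
\]
Together with \eqref{eq:mid}, this gives (c). Together with $\delta_i(\pi^*,\sigma)\ge u_i(\pi^*)-u_i(\sigma)$, it gives (d).
\end{proof}

These properties already recover the factor $2$ of the linear case when an exact solver is available.

\begin{theorem}\label{thm:two}
For arbitrary setup times, a schedule $\pi$ with $R_{\max}(\pi)\le2R^*$ can be found by solving $O(m\log Z)$ mixed-integer linear programs of polynomial size.
\end{theorem}

\begin{proof}
Compute $L$. For an integer $R\ge0$, let $\Phi_R=\{\sigma:F(\sigma,\underline s)\le L+R\}$ and
\[
\theta_i=\min\{h_i(\sigma):\sigma\in\Phi_R,\ R_i(\sigma)>2R\},
\]
with $\theta_i=\infty$ if the set is empty. By Lemma \ref{lem:basic}(a) and \eqref{eq:delta}, this is one mixed-integer program over pairs $(\sigma,\tau)$, after the products of binary assignment variables are linearized. One more program, with one additional binary variable per machine, looks for $\pi\in\Phi_R$ such that
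\begin{equation}\label{eq:disj}
u_i(\pi)\le L+2R\quad\text{or}\quad h_i(\pi)<\theta_i,\qquad i\in M.
\end{equation}
Either alternative implies $R_i(\pi)\le2R$.

If $R\ge R^*$, then $\pi^*$ is feasible. Indeed, $\pi^*\in\Phi_R$. Suppose that it violates \eqref{eq:disj} for machine $i$, and let $\sigma$ attain $\theta_i$. Both hypotheses of Lemma \ref{lem:basic}(c) hold. Hence $F_i(\sigma,s)\le F_i(\pi^*,s)+R^*\le F^s_*+2R^*$ for all $s$, which contradicts $R_i(\sigma)>2R$.

Bisection finds a feasible value $R$ such that $R=0$ or $R-1$ is infeasible. This value is at most $R^*$.
\end{proof}

The polynomial-time algorithms use scenarios of the following form.

\begin{definition}
Given job sets $K=(K_i)_{i\in M}$, not necessarily disjoint, the core scenario $s^K$ takes the time $\underline p_{ij}$ if $j\in K_i$ and $\overline p_{ij}$ otherwise.
\end{definition}

Only the jobs of $K_i$ can take longer on machine $i$ than they do under $s^K$. So for all $\pi$ and $s$,
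\begin{equation}\label{eq:core}
F_i(\pi,s)\le F_i(\pi,s^K)+\sum_{j\in K_i}(p^s_{ij}-\underline p_{ij}).
\end{equation}

\section{Core-Deadline Algorithm}\label{sec:cda}

This section presents the \underline{C}ore-\underline{D}eadline \underline{A}lgorithm (CDA). It gives each machine a core and a deadline, and then solves a deterministic problem approximately.

\subsection{The deterministic subproblem}

\begin{definition}
A $\gamma$-solver receives a scenario $s$, a machine $i$, and deadlines $c_k$ for $k\ne i$. Call a schedule $\sigma$ on time if $F_k(\sigma,s)\le c_k$ for all $k\neq i$. The solver returns a schedule $\tau$ such that $F_k(\tau,s)\le\gamma c_k$ for all $k\ne i$, and $F_i(\tau,s)\le F_i(\sigma,s)$ for every on-time $\sigma$. It may instead fail, but only if no schedule is on time.
\end{definition}

Shmoys and Tardos \cite{ST} prove the following for unrelated machines with deadlines and assignment costs. In polynomial time, one can either detect that the deadlines cannot be met, or find an assignment that meets the doubled deadlines and costs no more than any assignment meeting the original ones. Give machine $i$ the deadline $Z$, and charge $p^s_{ij}$ for placing job $j$ on $i$ and nothing elsewhere. This gives a polynomial-time $2$-solver when there are no setups.

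Fix a rational $\gamma\in[3/2,2]$. We write $\Min(i,s,D)$ for the call that uses the times of $s$ on machine $i$, lower bounds on the other machines, and all deadlines equal to $D$. Its output $\tau$ satisfies
\begin{equation}\label{eq:min}
e_i(\tau)\le\gamma D,\qquad F_i(\tau,s)\le F_i(\sigma,s)\ \text{ whenever }e_i(\sigma)\le D.
\end{equation}

\subsection{Test procedure}

As in dual approximation \cite{HS}, we first work with guesses. The integers $\Lambda,R\ge0$ are guesses for $L$ and $R^*$.

\medskip\hrule\smallskip\noindent\emph{Procedure} $\mathrm{Test}(\Lambda,R)$\smallskip\hrule
\begin{description}
\item[\emph{Step 1.}] For each machine $i$, call an integer $D\ge0$ \emph{low} if $\Min(i,\overline s,D)$ fails or returns $\tau$ with $u_i(\tau)>\gamma D+R$. Declare $-1$ low, and note that $Z$ is not low. By bisection, find $B_i\ge0$ such that $B_i-1$ is low and $B_i$ is not. This needs no monotonicity.
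\item[\emph{Step 2.}] If $B_i\le\Lambda+R$, call machine $i$ \emph{light}. Set $K_i=\emptyset$ and $c_i=\gamma(\Lambda+R)+2R$.
\item[\emph{Step 3.}] Call every other machine $i$ \emph{heavy}, and compute
\[
\sigma^i=\Min(i,s^{1/2},B_i-1),\qquad \tau^i=\Min(i,s^i(\sigma^i),B_i-1).
\]
Reject unless both calls succeed and
\begin{align}
\delta_i(\sigma^i,\tau^i)&\le2R,\label{eq:c1}\\
u_i(\sigma^i)+(\gamma-1)\ell_i(\sigma^i)&\le\gamma B_i+(\gamma-1)\Lambda+3R.\label{eq:c2}
\end{align}
Let $K_i$ be the set of jobs on machine $i$ in $\sigma^i$, and set $c_i=\ell_i(\sigma^i)+R$.
\item[\emph{Step 4.}] Call the solver with scenario $s^K$, machine $1$ and deadlines $c_2,\dots,c_m$. Accept its output $\pi$ if $F_i(\pi,s^K)\le\gamma c_i$ for all $i\in M$. Otherwise, or if the call fails, reject.
\end{description}
\hrule\medskip

\begin{lemma}\label{lem:complete}
If $\Lambda\ge L$ and $R\ge R^*$, the test accepts.
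\end{lemma}

\begin{proof}
It suffices to show that Step 3 does not reject and that $F_i(\pi^*,s^K)\le c_i$ for all $i$. Since $B_i$ is not low, some $\tau$ has $e_i(\tau)\le\gamma B_i$ and $u_i(\tau)\le\gamma B_i+R$. Lemma \ref{lem:basic}(d) gives
\begin{equation}\label{eq:ustar}
u_i(\pi^*)\le\gamma B_i+2R.
\end{equation}
For a light machine, the right side is at most $c_i$.

Let $i$ be heavy and put $D=B_i-1$. Then $D\ge\Lambda+R\ge e_i(\pi^*)$ by Lemma \ref{lem:basic}(b). So all calls with deadline $D$ succeed, and \eqref{eq:min} applies with $\sigma=\pi^*$. Since $D$ is low, we get $u_i(\pi^*)>\gamma D+R$. We also get $h_i(\sigma^i)\le h_i(\pi^*)$. Both $e_i(\sigma^i)$ and $e_i(\tau^i)$ are at most $\gamma D$, so Lemma \ref{lem:basic}(c) yields
\[
\delta_i(\pi^*,\sigma^i)\le R,\qquad \delta_i(\sigma^i,\pi^*)\le R,\qquad \delta_i(\pi^*,\tau^i)\le R.
\]
The last two bounds imply \eqref{eq:c1}. By \eqref{eq:ustar} and Lemma \ref{lem:basic}(b),
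\[
h_i(\sigma^i)\le h_i(\pi^*)\le\gamma B_i+\Lambda+3R,\qquad
u_i(\sigma^i)\le u_i(\pi^*)+R\le\gamma B_i+3R.
\]
Adding these with weights $\gamma-1$ and $2-\gamma$ gives \eqref{eq:c2}. Finally, by \eqref{eq:delta},
\[
F_i(\pi^*,s^K)=u_i(\pi^*)-d_i(\pi^*_i\cap K_i)=\ell_i(\sigma^i)+\delta_i(\pi^*,\sigma^i)\le c_i.\qedhere
\]
\end{proof}

The test may also accept guesses that are too small. Conditions \eqref{eq:c1} and \eqref{eq:c2} ensure that its output has a guarantee in that case too.

\begin{lemma}\label{lem:sound}
If $\mathrm{Test}(\Lambda,R)$ accepts $\pi$, then for every scenario $s$,
\[
F(\pi,s)\le\max\bigl\{\gamma^2\Lambda+(\gamma^2+2\gamma)R,\ \ \gamma F^s_*+3\gamma R,\ \ \gamma F_*^s+(\gamma-1)\Lambda+(\gamma+3)R\bigr\}.
\]
\end{lemma}

\begin{proof}
A light machine finishes by $\gamma c_i$, which is the first term. For a heavy machine, the sum in \eqref{eq:core} equals $F_i(\sigma^i,s)-\ell_i(\sigma^i)$. Therefore
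\begin{equation}\label{eq:heavy}
F_i(\pi,s)\le F_i(\sigma^i,s)+(\gamma-1)\ell_i(\sigma^i)+\gamma R.
\end{equation}
Let $\omega$ be an optimal schedule under $s$.

Suppose that $e_i(\omega)\le B_i-1$. By \eqref{eq:delta} and \eqref{eq:min}, the choice of $\tau^i$ gives $\delta_i(\sigma^i,\omega)\le\delta_i(\sigma^i,\tau^i)\le2R$. Hence $\ell_i(\sigma^i)\le F_i(\sigma^i,s)\le F^s_*+2R$, and \eqref{eq:heavy} is bounded by the second term.

Otherwise $B_i\le e_i(\omega)\le F^s_*$. Using $F_i(\sigma^i,s)\le u_i(\sigma^i)$ and \eqref{eq:c2} in \eqref{eq:heavy} gives the third term.
\end{proof}

\subsection{Search for the parameters}

We cannot compute $L$ or $R^*$, and an accepted pair may underestimate one of them while overestimating the other. We control this by bounding $\Lambda$ from below and minimizing a weighted sum of the guesses. Put $b=81/10$.

\medskip\hrule\smallskip\noindent\emph{Core-Deadline Algorithm (CDA)}\smallskip\hrule
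\begin{description}
\item[\emph{Step 1.}] By bisection, find an integer $\Lambda_0\ge0$ such that $\Min(1,\underline s,\Lambda_0)$ returns a schedule with makespan at most $\gamma\Lambda_0$ under $\underline s$, while $\Lambda_0-1$ is negative or lacks this property. Every integer $\ge L$ has the property, so $\Lambda_0\le L\le\gamma\Lambda_0$.
\item[\emph{Step 2.}] Generate $r_0=0$ and $r_{t+1}=\lfloor10(r_t+1)/9\rfloor$, up to the first value that is at least $Z$.
\item[\emph{Step 3.}] For each $R=r_t$ such that $\mathrm{Test}(Z,R)$ accepts, find by bisection an integer $\Lambda\in[\Lambda_0,Z]$ such that $\mathrm{Test}(\Lambda,R)$ accepts, and either $\Lambda=\Lambda_0$ or $\mathrm{Test}(\Lambda-1,R)$ rejects.
\item[\emph{Step 4.}] Among these pairs, choose one minimizing $\gamma^2\Lambda+bR$ and output its schedule.
\end{description}
\hrule\medskip

\begin{theorem}\label{thm:main}
For $\gamma\in[3/2,2]$ and arbitrary setup times, CDA runs in polynomial time with access to a $\gamma$-solver and returns a $(\gamma^2,9)$-robust schedule. In particular, without setup times one can compute in polynomial time a schedule $\pi$ with
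\[
F(\pi,s)\le4F^s_*+9R^*\qquad\text{for every scenario }s.
\]
\end{theorem}

\begin{proof}
Since $r_{t+1}+1>\frac{10}{9}(r_t+1)$, Step 2 generates $O(\log Z)$ values, and the running time is polynomial. The first $r_t\ge R^*$ is at most $\frac{10}{9}R^*$, because $R^*$ is an integer. For this value, Lemma \ref{lem:complete} shows that Step 3 finds some $\Lambda\le L$. The pair chosen in Step 4 therefore satisfies
\begin{equation}\label{eq:pair}
\gamma^2\Lambda+bR\le\gamma^2L+9R^*.
\end{equation}
As $\gamma^2+2\gamma\le b$, the first term in Lemma \ref{lem:sound} is at most $\gamma^2F^s_*+9R^*$. For each of the other two terms, it suffices to bound the excess over $\gamma F_*^s$ by $\gamma(\gamma-1)L+9R^*$.

Put $\Delta=L-\Lambda$, which may be negative. From $\Lambda\ge\Lambda_0$ and \eqref{eq:pair},
\[
\Delta\le\frac{\gamma-1}{\gamma}L,\qquad R\le\frac{10}{9}R^*+\frac{\gamma^2}{b}\Delta .
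\]
Since $3\gamma\le b$, we obtain $3\gamma R\le9R^*+\gamma(\gamma-1)L$, as required for the second term. For the third term,
\[
(\gamma-1)\Lambda+(\gamma+3)R\le(\gamma-1)L+9R^*+\kappa\Delta,\qquad
\kappa=\frac{\gamma^2(\gamma+3)}{b}-(\gamma-1).
\]
We have $\kappa\ge\frac54-1>0$. Moreover, $b(\gamma^2-1)-\gamma^2(\gamma+3)$ vanishes at $\gamma=3/2$, and its derivative $\gamma(10.2-3\gamma)$ is positive on $[3/2,2]$. This gives $\kappa\le\gamma(\gamma-1)$. Hence $\kappa\Delta\le(\gamma-1)^2L$, and the excess is at most $\gamma(\gamma-1)L+9R^*$.
\end{proof}

\section{Lower Bound on the Approximation Factor}\label{sec:hard}

CDA loses a factor $\gamma$ in deciding how late a machine may run, and another in meeting the resulting deadlines. We now show that the classical hardness factor $3/2$ is also incurred twice.

\begin{theorem}\label{thm:hard}
Let $\alpha<9/4$. Unless $\mathrm{NP}=\mathrm{RP}$, no deterministic polynomial-time algorithm is $(\alpha,\beta)$-robust for any $\beta$. This holds even on instances with no setups, with $R^*=0$, and with $\overline p_{ij}\le\frac32\underline p_{ij}$ for all $i,j$.
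\end{theorem}

By Valiant and Vazirani \cite{VV}, $\mathrm{NP}=\mathrm{RP}$ if a polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one. Their theorem is used in a similar way for perturbation-resilient clustering in \cite{BHW}.

Let $\varphi$ have $\nu\ge2$ variables and the unique satisfying assignment $w\in\{0,1\}^\nu$. We may assume that each literal occurs in at most two clauses. To arrange this, replace the occurrences of a variable by fresh copies and link the copies by a cycle of implications. This preserves uniqueness. Below, a literal of $\varphi$ is called true or false according to $w$.

A single robust schedule need not reveal $w$. We show that it either reveals $w$ or excludes one candidate prefix of $w$, and then we iterate. Pruning a short list of prefixes is a standard device for membership comparable sets \cite{Ogi}.

\subsection{Main jobs and machines}

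Each job will have a list of allowed machines. On every other machine, its time is exactly $10$. Each literal $\lambda$ of $\varphi$ has four \emph{main machines} $P^0_\lambda,P^1_\lambda,Q^0_\lambda,Q^1_\lambda$. The \emph{main jobs} are as follows, where $r,r'\in\{0,1\}$.
\begin{center}
\begin{tabular}{lll}
\hline
Job & Interval & Allowed machines\\
\hline
$a^r_\lambda$, for each literal $\lambda$ & $[4,6]$ & $P^r_\lambda,\ Q^r_\lambda$\\
$b^{rr'}_v$, for each variable $v$ & $[2,3]$ & $Q^r_v,\ Q^{r'}_{\neg v}$\\
one job for each clause $C$ & $[2,3]$ & $P^0_\lambda,\ P^1_\lambda$ for all $\lambda\in C$\\
\hline
\end{tabular}
\end{center}
A placement of the main jobs on allowed machines is \emph{proper} if their lower times total at most $4$ on every machine. A literal $\lambda$ is \emph{active} if $P^0_\lambda$ or $P^1_\lambda$ holds a clause job.

\begin{lemma}\label{lem:decode}
In a proper placement, the active literals are exactly the true literals.
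\end{lemma}

\begin{proof}
Suppose that both $P^r_v$ and $P^{r'}_{\neg v}$ hold clause jobs. Then $a^r_v$ fills $Q^r_v$ and $a^{r'}_{\neg v}$ fills $Q^{r'}_{\neg v}$, which leaves no room for $b^{rr'}_v$. So the active literals form a consistent partial assignment. Every clause contains an active literal, so every completion satisfies $\varphi$. By uniqueness, the partial assignment is complete and equals $w$.
\end{proof}

A \emph{table} labels the four machines of each literal with four binary strings of length at most $\nu$, none a prefix of another. It is \emph{valid} if, for every true literal $\lambda$, one of its strings is a prefix of $w$. The machine with that label is the \emph{idle machine} of $\lambda$. False literals have no idle machine.

A valid table determines the following \emph{planted placement}. For a true literal $\lambda$, define $r(\lambda)$ so that its idle machine has superscript $1-r(\lambda)$.
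\begin{itemize}
\item For a true literal $\lambda$ with $r=r(\lambda)$, put $a^r_\lambda$ on $Q^r_\lambda$. Put $a^{1-r}_\lambda$ on whichever of $P^{1-r}_\lambda,Q^{1-r}_\lambda$ is not idle.
\item Put each clause job on $P^{r(\lambda)}_\lambda$, where $\lambda$ is the first true literal of the clause.
\item For a false literal $\lambda$ and both values of $r$, put $a^r_\lambda$ on $P^r_\lambda$. Put on $Q^r_\lambda$ the two $b$-jobs allowed there.
\end{itemize}
This placement is proper, and it puts no main job on an idle machine.

\subsection{Completing the instance}

Each main machine gets two \emph{filler} jobs of time exactly $2$. If its planted lower load is $x\in\{0,2,4\}$, its first $(4-x)/2$ fillers are called \emph{needed}. We force the needed fillers onto their machines without knowing $w$.

From $\varphi$ and the table, build a polynomial-size Boolean circuit that, on input $w$, determines which fillers are needed. Its behavior on other inputs is irrelevant. Let $\psi$ consist of $\varphi$ and the clauses that define the gates of this circuit. Then $\psi$ has a unique satisfying assignment. For every filler $f$, it has a variable $t_f$ that is false in this assignment exactly when $f$ is needed. By the copying step above, we may assume that each literal occurs at most twice in $\psi$, and that the literal $t_f$ occurs at most once. The latter is arranged by reserving an extra copy for $f$.

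We encode $\psi$ by the gadget of Ebenlendr, Kr\v{c}\'al and Sgall \cite{EKS}. There is an \emph{auxiliary machine} for each literal over the variables of $\psi$. Each variable has a job of time exactly $4$, allowed on the machines of its two literals. Each clause has a job of time exactly $2$, allowed on the machines of its literals. Finally, filler $f$ is allowed on its main machine and on the auxiliary machine of the literal $t_f$. The whole instance is computed in polynomial time from $\varphi$ and the table.

Extend the planted placement to a schedule $\hat\pi$ as follows. Put the needed fillers on their main machines. Using the satisfying assignment of $\psi$, put its variable jobs on the machines of false literals, and all remaining jobs on allowed machines of true literals. Each main machine then has lower load $4$ and upper load at most $6$. Each auxiliary machine has load at most $4$ in every scenario. Some jobs take at least $4$ everywhere, so $L=4$.

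\begin{lemma}\label{lem:zero}
For a valid table, $\hat\pi$ is optimal in every scenario. Hence $R^*=0$.
\end{lemma}

\begin{proof}
Let $\sigma$ be any schedule. If $F(\sigma,\underline s)\ge6$, then $F(\sigma,s)\ge F(\hat\pi,s)$ for all $s$. Otherwise $F(\sigma,\underline s)\le4$, because all lower times are even. In this case $\sigma$ uses only allowed machines. The literals whose auxiliary machines hold no variable job satisfy $\psi$, so they form its unique solution. Every needed filler is therefore on its main machine. It follows that, on each main machine, the lower load of the main jobs is at most the planted one.

We claim that the main jobs are placed as planted. Let $\lambda$ be true and $r=r(\lambda)$. The idle machine of $\lambda$ has no room, so $a^{1-r}_\lambda$ is placed as planted, and both $P^{1-r}_\lambda$ and $Q^{1-r}_\lambda$ are full. By Lemma \ref{lem:decode}, $\lambda$ is active. Thus $P^r_\lambda$ holds a clause job, and $a^r_\lambda$ fills $Q^r_\lambda$. All four $b$-jobs of this variable must then be on the $Q$-machines of $\neg\lambda$. This forces both $a$-jobs of $\neg\lambda$ onto its $P$-machines.

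Each clause job is thus on $P^{r(\lambda)}_\lambda$ for some true literal $\lambda$ of the clause. This settles the clauses with a single true literal. Suppose that a clause $C$ has a true literal $\lambda$ other than its first one. Since $w$ is unique, $\lambda$ is the only true literal of some other clause $C'$. It occurs in no third clause. So the planted lower load of $P^{r(\lambda)}_\lambda$ is $2$, and the job of $C'$ uses all of it. The job of $C$ cannot be there, which proves the claim.

Consequently, on each main machine, $\sigma$ holds all the jobs that $\hat\pi$ holds. The auxiliary loads of $\hat\pi$ are at most $4=L$. Hence $F(\hat\pi,s)\le F(\sigma,s)$ for all $s$.
\end{proof}

\subsection{Recovering the assignment}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Start with the valid table that gives each literal the strings $00,01,10,11$. Build the instance and run the assumed algorithm. By Lemma \ref{lem:zero}, its output $\pi$ satisfies $F(\pi,s)\le\alpha F_*^s$ for all $s$. In particular $F(\pi,\underline s)<9$, so $\pi$ uses only allowed machines. If its placement of the main jobs is proper, Lemma \ref{lem:decode} gives $w$.

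Otherwise, some main machine $i$ holds main jobs of total lower time at least $6$, and hence of total upper time at least $9$. This machine cannot be idle. If it were, $\hat\pi$ would hold only fillers on it, and we would have
\[
F(\hat\pi,s^i(\pi))=4,\qquad F(\pi,s^i(\pi))\ge9>4\alpha .
\]
Let $\lambda$ be the literal of machine $i$, and delete the string of $i$. If $\lambda$ is true, one of its three remaining strings is a prefix of $w$.

If all three strings have length $\nu$, test them on $\varphi$. Either we find $w$, or we learn that $\lambda$ is false. In the latter case, substitute this value and restart with $\nu-1$ variables. Uniqueness and the occurrence bound are preserved, and a formula with one variable is solved directly.

If some string is shorter, replace a shortest one by its two extensions by one bit. Assign the four strings to the four machines of $\lambda$. The table is again valid, and we repeat.

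The minimum length of the strings of a literal increases within every four updates of that literal. So after $O(\nu^2)$ calls we find $w$ or eliminate a variable. Altogether, $O(\nu^3)$ calls on instances of polynomial size find $w$, and $\mathrm{NP}=\mathrm{RP}$ follows.
\end{proof}

By Theorem \ref{thm:main}, a polynomial-time $3/2$-solver would give a $(9/4,9)$-robust algorithm. The constant in Theorem \ref{thm:hard} therefore cannot be raised without also raising the hardness bound $3/2$ for the deterministic problem of Shmoys and Tardos.

\section{Core Scenario Method for Metric Setup Times}\label{sec:csm}

The setup times are \emph{metric} if each machine $i$ has a symmetric distance $\mu_i$ on $N\cup\{0\}$ that satisfies the triangle inequality and has $s_{ijk}=\mu_i(j,k)$ for all $k\ne0$. Distinct jobs may be at distance zero. Here the deterministic ratio is already logarithmic, so we want to avoid squaring it. The \underline{C}ore \underline{S}cenario \underline{M}ethod (CSM) does so by finding the cores to within a constant factor, independently of that ratio.

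For a scenario $s$, let $t^s_i(C)$ be the length of a shortest closed tour through $C\cup\{0\}$ under the distances $\mu_i(j,k)+(p^s_{ij}+p^s_{ik})/2$ for $j\neq k$, where $p^s_{i0}=0$. This function is monotone and subadditive in $C$. Machine $i$ can process $C$ within time $t^s_i(C)$ by following the tour. Conversely, closing a job sequence into a tour gives $t^s_i(\pi_i)\le2F_i(\pi,s)$. We write $t_i$ for $t_i^{\underline s}$.

We use the following result on \emph{orienteering}. Given a metric, a root, a length bound and nonnegative vertex weights, one can find in polynomial time a tour through the root that respects the bound and collects at least one third of the largest possible weight. This follows from the $(2+\varepsilon)$-approximation of Chekuri, Korula and P\'al \cite{CKP} by the usual scaling of the weights.

\subsection{Use a linear program to move jobs off a machine}

Fix a machine $i$ and a bound $D\ge0$. For $k\ne i$, let $\mathcal C_k=\{C\subseteq N:t_k(C)\le D\}$. The following program moves as much uncertainty as possible to the other machines, using $\eta$ tours on each:
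\begin{align*}
LP(D,\eta):\quad\max\ &\sum_{j\in N}d_{ij}z_j\\
\text{s.t.}\ &z_j\le\sum_{k\ne i}\ \sum_{C\in\mathcal C_k:\,j\in C}y_{kC},\quad j\in N,\\
&\sum_{C\in\mathcal C_k}y_{kC}\le\eta,\quad k\ne i,\\
&0\le z_j\le1,\qquad y_{kC}\ge0.
\end{align*}
We solve it by approximate separation in the dual, a technique from \cite{CV,FGMS}.

\begin{lemma}\label{lem:lp}
In polynomial time, one can find a feasible solution of $LP(D,3)$ whose value is at least the optimum of $LP(D,1)$ minus $1/4$.
\end{lemma}

\begin{proof}
The dual of $LP(D,\eta)$ minimizes $\sum_j(d_{ij}-q_j)+\eta\sum_{k\neq i}v_k$ subject to $0\le q_j\le d_{ij}$, $v_k\ge0$, and $v_k\ge\sum_{j\in C}q_j$ for $C\in\mathcal C_k$. For a target $V$, run the ellipsoid method on this system with $\eta=3$ and the constraint that the objective is at most $V$. To separate the tour constraints of machine $k$, check only the set returned by the orienteering algorithm for the weights $q$.

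If a point $(q,v)$ passes all checks, then $(q,3v)$ is dual feasible for $\eta=1$ and has value at most $V$. So the optimum of $LP(D,1)$ is at most $V$. Otherwise, the method produces polynomially many constraints that are infeasible together. By duality, $LP(D,3)$ restricted to the corresponding columns has value greater than $V$.

The first outcome occurs for $V=d_i(N)$ and the second for $V=-1/4$. Bisection over multiples of $1/4$ finds $V$ with the second outcome at $V$ and the first at $V+1/4$. We solve the restricted program for this $V$.
\end{proof}

Put $W=L+R^*$. By Lemma \ref{lem:basic}(b), $t_k(\pi^*_k)\le2W$ for every machine $k$. The next lemma shows that little of the uncertainty in $\pi^*_i$ can be moved.

\begin{lemma}\label{lem:evict}
Every feasible solution of $LP(D,3)$ satisfies $\sum_{j\in\pi^*_i}d_{ij}z_j\le4D+12W$.
\end{lemma}

\begin{proof}
Take any sets $C_k\in\mathcal C_k$ for $k\neq i$, and let $E=\pi^*_i\cap\bigcup_kC_k$. Let $s$ use upper bounds on the pairs $(i,j)$ with $j\in E$, and lower bounds elsewhere. Starting from $\pi^*$, move each job of $E$ to a machine $k$ whose set contains it. Monotonicity and subadditivity give $F^s_*\le2W+D$. Therefore
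\[
d_i(E)\le F(\pi^*,s)\le F^s_*+R^*\le D+3W.
\]
Now let each machine $k\neq i$ independently choose $C$ with probability $y_{kC}/3$, and the empty set with the remaining probability. Job $j$ is covered with probability at least $1-\exp(-z_j/3)\ge z_j/4$. Taking expectations proves the lemma.
\end{proof}

\subsection{Construct the scenario}

The method does not know $W$. It selects the bound $D$ for each machine through a penalty term.

\medskip\hrule\smallskip\noindent\emph{Core Scenario Method (CSM)}\smallskip\hrule
\begin{description}
\item[\emph{Step 1.}] For each machine $i$ and each $D\in\{0,1,2,4,8,\dots\}$ with $D\le8Z$, compute a solution $z^D$ by Lemma \ref{lem:lp}.
\item[\emph{Step 2.}] For each machine $i$, choose $D$ minimizing $\sum_jd_{ij}(1-z^D_j)+8D$. Set $K_i=\{j:z^D_j<1/2\}$.
\item[\emph{Step 3.}] Output $s^K$.
\end{description}
\hrule\medskip

\begin{theorem}\label{thm:scenario}
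For metric setup times, CSM runs in polynomial time. For every $\gamma\ge1$, every schedule $\pi$ with $F(\pi,s^K)\le\gamma F_*^{s^K}$ satisfies
\[
F(\pi,s)\le113(\gamma+1)(F^s_*+R^*)\qquad\text{for every scenario }s.
\]
\end{theorem}

\begin{proof}
The running time follows from Lemma \ref{lem:lp}. Fix a machine $i$. Some value $D'$ in Step 1 lies in $[2W,4W]$. The sets $\pi^*_k$ give a solution of $LP(D',1)$ of value $d_i(N\setminus\pi^*_i)$. So the minimum in Step 2 is at most $d_i(\pi^*_i)+32W+\frac14$.

For the chosen $D$, put
\[
A=\sum_{j\in\pi^*_i}d_{ij}z^D_j,\qquad G=\sum_{j\notin\pi^*_i}d_{ij}(1-z^D_j).
\]
The minimum in Step 2 equals $d_i(\pi^*_i)-A+G+8D$, so $G-A+8D\le32W+\frac14$. Lemma \ref{lem:evict} gives $2A\le8D+24W$. Adding the two inequalities, we obtain $A+G\le56W+\frac14$. Each job in the symmetric difference of $K_i$ and $\pi^*_i$ contributes at least $d_{ij}/2$ to $A+G$. Since the widths and $W$ are integers,
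\[
d_i(K_i\setminus\pi^*_i)+d_i(\pi^*_i\setminus K_i)\le112W.
\]

It follows that $F_i(\pi^*,s^K)=\ell_i(\pi^*)+d_i(\pi^*_i\setminus K_i)\le113W$ for every $i$. Hence $F(\pi,s^K)\le113\gamma W$. By \eqref{eq:core},
\[
F_i(\pi,s)\le113\gamma W+d_i(K_i\setminus\pi^*_i)+F_i(\pi^*,s)\le(113\gamma+112)W+F^s_*+R^*.
\]
The theorem follows from $W\le F^s_*+R^*$.
\end{proof}

\subsection{Solve the deterministic problem}

Any deterministic method can now be applied to $s^K$. We use the greedy rule for coverage with group budgets \cite{CK}.

\begin{theorem}\label{thm:log}
For metric setup times, there is a polynomial-time $(O(\log n),O(\log n))$-robust algorithm. Unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial-time $(o(\log n),\beta)$-robust algorithm for any $\beta$.
\end{theorem}

\begin{proof}
Let $s=s^K$ and try $D=0,1,2,4,\dots$ in turn. In one round, each machine successively uses orienteering to choose a tour of length at most $D$ under $s$, with weight $1$ on the jobs not yet covered and $0$ on the others.

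Suppose that $D\ge2F^s_*$, and let $\omega$ be optimal under $s$. If $U$ is the set still uncovered after a round, then machine $k$ covered at least $|U\cap\omega_k|/3$ new jobs in that round. So the round covered at least $|U|/3$ new jobs, and at most three quarters of the previously uncovered jobs remain. Thus $\lceil\log_{4/3}n\rceil+1$ rounds cover all jobs.

The first $D$ for which this number of rounds suffices is at most $4F^s_*$. Joining the tours on each machine and skipping repeated jobs gives makespan $O(\log n)F^s_*$. Theorem \ref{thm:scenario} now proves the first statement.

For the second statement, consider class setups, where machine $i$ pays a time $g_{ic}$ for each job class $c$ that it processes. Jansen, Maack and M\"acker \cite{JMM} prove that this deterministic problem has no polynomial-time $o(\log n)$-approximation unless $\mathrm{NP}=\mathrm{RP}$. Let $\mu_i$ be the distance in a star with center $0$, in which all jobs of class $c$ lie at one leaf at distance $g_{ic}$. Every sequence of a job set then takes at least its time under class setups, and the best sequence takes at most twice that time. With intervals of length zero we have $R^*=0$, so an $(\alpha,\beta)$-robust algorithm gives a $2\alpha$-approximation for class setups.
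\end{proof}

\section{Conclusion}\label{sec:concl}

Approximate deterministic scheduling suffices for provably robust schedules, provided that the scenario is chosen through the cores of the machines. Without setups, the best polynomial-time factor on the scenario optimum, with a constant factor on the minimum regret, lies between $9/4$ and $4$ unless $\mathrm{NP}=\mathrm{RP}$. The corresponding deterministic factor lies between $3/2$ and $2$. With metric setups, the robust and deterministic factors are both of order $\log n$.

We have not closed the gap between $9/4$ and $4$. By Theorem \ref{thm:main}, any improvement of the Shmoys--Tardos factor would narrow it. The constants $9$ and $113$ have not been optimized, and the algorithms have not been tested numerically. Asymmetric setup times satisfying the triangle inequality, and setup times that are themselves uncertain, are natural cases for further study.

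\end{document}
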